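\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}\newcommand{\EE}{\mathbb{E}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\Sserv}{S_{\mathrm{serv}}}
\newcommand{\Suser}{S_{\mathrm{user}}}
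\newcommand{\KI}{E^{\mathrm{KI}}}

\begin{document}

\title{Capacity of Quantum Private Information Retrieval\\ with Copies of an Arbitrary Shared State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantum private information retrieval (QPIR) when the servers cannot choose the state they share.
Song and Hayashi proved that the QPIR capacity is $1$ with unrestricted prior entanglement.
We determine the capacity when the servers hold a limited number of copies, per file bit, of an arbitrary finite-dimensional state.
The result is for one-round protocols with replicated, non-colluding servers and vanishing error, and it covers every level of server secrecy and every amount of shared randomness.
For mixed states the formula is regularized.
For pure states it has a closed form, which depends on the state only through the sum of its single-server entropies.
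Every entangled pure state attains capacity $1$ with finitely many copies per file bit, and no full-rank state does.
For two servers, we give a single-letter necessary and sufficient condition for capacity $1$.
The protocol encodes the files by permuting the copies and needs no stabilizer structure.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{CGKS} lets a user obtain one of $f$ files, replicated on $n$ non-communicating servers, so that no single server learns which file is wanted.
Its capacity is the best ratio of file length to download length for long files.
Sun and Jafar \cite{SJ} showed that the capacity is $1/(1+s)$, where
\begin{align}
s\coloneqq \frac1n+\frac1{n^2}+\cdots+\frac1{n^{f-1}}=\frac{1-n^{1-f}}{n-1}. \label{eq:s}
\end{align}
Symmetric PIR also requires server secrecy, meaning that the user learns nothing about the other files.
Classically this needs randomness shared by the servers \cite{GIKM}, and with enough of it the capacity is $1-1/n$ \cite{SJ2}.
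Guo, Zhou, and Tian \cite{GZT} found the trade-off among download, leakage, and shared randomness that connects these two results.

Quantum communication changes the problem \cite{KdW}.
Song and Hayashi \cite{SH} considered quantum PIR (QPIR) with classical queries, quantum answers, and entangled servers, and proved that the capacity is $1$ with or without server secrecy.
Later work treated colluding servers \cite{SH2,SH3}, coded storage \cite{ASH}, and graph-based storage \cite{NU}.
In these protocols the designer chooses the shared state, and chooses a stabilizer state.
The paper \cite{SH} left open what the capacity is when the shared state is restricted, and whether quantum answers help without entanglement.
Allaix et al.\ \cite{ASH} described the first question as very challenging even for two servers, and asked for non-stabilizer protocols.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
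\caption{One-round capacities with vanishing error and unlimited shared randomness}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & PIR & Symmetric PIR & Reference\\ \hline
Classical answers & $1/(1+s)$ & $1-1/n$ & \cite{SJ,SJ2}\\ \hline
Unrestricted entanglement & $1$ & $1$ & \cite{SH}\\ \hline
Any state $\rho$ & Eq.~\eqref{eq:main} & Eq.~\eqref{eq:main} & Theorem~\ref{th:main}\\ \hline
Any pure state $\rho$ & $1/(1+su)$ & $(n-1)/(n-1+u)$ & Theorem~\ref{th:pure}\\ \hline
Any separable state $\rho$ & $1/(1+s)$ & $1-1/n$ & Corollary~\ref{co:mixed}\\ \hline
Any full-rank state $\rho$ & $<1$ & $<1$ & Theorem~\ref{th:one}\\ \hline
\multicolumn{4}{l}{\footnotesize The servers hold $\lambda<\infty$ copies of $\rho$ per file bit, and $u=(1-\lambda\sum_t H(\rho_t))^+$.}
\end{tabular}
\end{table}

In this paper, the servers hold $\lambda$ copies per file bit of a prescribed finite-dimensional state $\rho$.
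We keep the one-round, non-colluding model of \cite{SH}, require the error probability to vanish, and determine the capacity for every $\rho$ and $\lambda$ (see Table~\ref{tab:compare}).
The general formula is regularized.
It involves only two quantities, the total correlation and the entropy of the states that the servers can prepare locally.
We derive the following explicit results from it.

First, for a pure state the capacity has a closed form in $\lambda\sum_t H(\rho_t)$.
Multipartite pure states have many inequivalent kinds of entanglement, but this one number determines their value for QPIR.
For example, $0.363$ copies of the three-qubit W state per file bit give capacity $1$ with perfect user and server secrecy.
Second, capacity $1$ is unattainable for every full-rank state and every finite $\lambda$.
For two servers, we identify all pairs $(\rho,\lambda)$ that attain it.
Third, for every $\rho$ we find a single-letter threshold at which the capacity becomes positive.
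Fourth, separable states give no advantage over classical PIR with shared randomness.

The protocol of \cite{SH} uses the invariance of a maximally entangled state under matched Weyl operators.
A general state has no such symmetry.
However, $r$ copies of any state are invariant when all servers permute their shares in the same way.
We use a common random permutation to hide the request, and the differences between the servers' permutations to carry the file.

Several ingredients have precedents.
Permuting entangled copies to encode a message was used in point-to-point communication by Shor \cite{Shor} and by Wang and Hayashi \cite{WH}; see also \cite{KPTZ,Perm}.
Our queries are a non-abelian form of those in \cite{CGKS}, and masking by random group elements is familiar from \cite{Kilian}.
Our converse follows the recursion of \cite{SJ,GZT} and adds a term for the correlation among the answers.
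The criterion for capacity $1$ is an analogue of the G\'acs--K\"orner theorem \cite{GK}.
Its proof combines the Koashi--Imoto theorem \cite{KI,HJPW} with a compactness argument, as Khanian and Winter \cite{KW} did for data compression.

Section~\ref{sec:model} defines the model and states the capacity theorems.
Sections~\ref{sec:achieve} and~\ref{sec:converse} give the protocol and the converse.
Section~\ref{sec:explicit} evaluates the capacity for pure states and two classes of mixed states.
Section~\ref{sec:one} studies when the capacity is $1$, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notations}
All systems are finite-dimensional, logarithms have base $2$, and $a^+\coloneqq\max\{a,0\}$.
A channel is a completely positive trace-preserving map.
The symbols $H$, $I$, and $D(\cdot\|\cdot)$ denote the von Neumann entropy, the mutual information, and the relative entropy, and $\mathsf{I}$ is the identity operator.
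An $n$-partite state $\sigma$ with marginals $\sigma_t$ has \emph{total correlation}
\[
T(\sigma)\coloneqq\sum_{t=1}^n H(\sigma_t)-H(\sigma)=D(\sigma\|\sigma_1\otimes\cdots\otimes\sigma_n).
\]
It is additive under tensor products and does not increase under local channels.
Standard facts on entropies and typical subspaces can be found in \cite{Wilde}.

\section{QPIR Protocol and Main Theorem}\label{sec:model}

\subsection{Formal definition of QPIR protocol with a given state}

Fix integers $n,f\ge2$ and a state $\rho$ on $\cB_1\otimes\cdots\otimes\cB_n$, where $\cB_t$ belongs to server $t$.
One bit of shared randomness is the $n$-partite state
\[
\kappa\coloneqq\tfrac12\bigl(|0\rangle\langle0|^{\otimes n}+|1\rangle\langle1|^{\otimes n}\bigr),
\qquad T(\kappa)=n-1,\quad H(\kappa)=1 .
\]

\subsubsection{Protocol}
Every server stores the files $W=(W_1,\ldots,W_f)$, which are independent and uniform on a set of size $m$.
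We write $L\coloneqq\log m$.
The servers start in the state $\rho^{\otimes N}\otimes\kappa^{\otimes N'}$ and share no other resource.
The user has a uniform index $K\in\{1,\ldots,f\}$ and draws queries $Q=(Q_1,\ldots,Q_n)$ from finite sets $\mathcal{Q}_1,\ldots,\mathcal{Q}_n$, with $(K,Q)$ independent of $W$.
Server $t$ applies to its share a channel chosen according to $(Q_t,W)$, and returns the output system $\cA_t$.
The user thus holds a state $\rho_{W,Q}$ on $\cA\coloneqq\cA_1\otimes\cdots\otimes\cA_n$.
A measurement chosen according to $(K,Q)$ yields the estimate $M$ of $W_K$.
This is the model of \cite{SH} with a prescribed initial state.

\subsubsection{Security}
Let $W_{K^c}$ denote the files other than $W_K$.
The error probability, the server secrecy, and the user secrecy are measured by
\[
\Perr\coloneqq\Pr[M\ne W_K],\qquad
\Sserv\coloneqq I(W_{K^c};\cA|K,Q),\qquad
\Suser\coloneqq\max_t I(K;Q_t).
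\]

\subsubsection{Costs, rate, and capacity}
The upload cost is $U\coloneqq\sum_t\log|\mathcal{Q}_t|$, the download cost is $D\coloneqq\log\dim\cA$, and the rate is $L/D$.
Fix $\lambda\in[0,\infty)$ and $\mu,\beta\in[0,\infty]$.
They bound, per file bit, the copies of $\rho$, the shared random bits, and the leakage to the user.
We define $C_{\mathrm{asymp}}$ as the supremum of $\liminf L/D$ over sequences of protocols with $L\to\infty$ and
\begin{align}
\Perr\to0,\quad \Suser\to0,\quad
\limsup\frac{\Sserv}{L}\le\beta,\quad
\limsup\frac NL\le\lambda,\quad
\limsup\frac{N'}{L}\le\mu. \label{eq:asymp}
\end{align}
We define $C_{\mathrm{exact}}$ in the same way, with the further requirements that $U/D\to0$ and that every protocol in the sequence has $\Suser=0$ and $\Sserv\le\beta L$.
A supremum over the empty set is $0$.
Clearly $C_{\mathrm{exact}}\le C_{\mathrm{asymp}}$.
The case $\beta=0$ is symmetric QPIR, and $\beta=\infty$ imposes no server secrecy.
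Unlike in \cite{SH}, $\beta$ is normalized by $L$, and both definitions allow a vanishing error.

\subsection{Main result}

Let $\cL(N,N')$ be the set of states $(\Lambda_1\otimes\cdots\otimes\Lambda_n)(\rho^{\otimes N}\otimes\kappa^{\otimes N'})$, where $\Lambda_t$ is any channel on the share of server $t$.
Let $\cG$ be the set of pairs $(\tau,\eta)\in[0,1]\times[0,\infty)$ for which there are numbers $z_j>0$ and states $\sigma^{(j)}\in\cL(N_j,N_j')$, $j=1,2,\ldots$, with
\begin{align}
\limsup_j\frac{N_j}{z_j}\le\lambda,\quad
\limsup_j\frac{N'_j}{z_j}\le\mu,\quad
\liminf_j\frac{T(\sigma^{(j)})}{z_j}\ge\tau,\quad
\limsup_j\frac{H(\sigma^{(j)})}{z_j}\le\eta. \label{eq:G}
\end{align}
The set $\cG$ is closed, by a diagonal argument, and it depends only on $\rho$, $\lambda$, and $\mu$.
Taking $z_j=j$ and $\sigma^{(j)}=\rho^{\otimes\lfloor aj\rfloor}\otimes\kappa^{\otimes\lfloor bj\rfloor}$ shows that
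\begin{align}
\bigl(\min\{1,\,aT(\rho)+(n-1)b\},\ aH(\rho)+b\bigr)\in\cG \label{eq:points}
\end{align}
for all real $a\in[0,\lambda]$ and $b\in[0,\mu]$.

\begin{theo}\label{th:main}
For all $n,f\ge2$, every state $\rho$, and all $\lambda\in[0,\infty)$ and $\mu,\beta\in[0,\infty]$, the capacities $C_{\mathrm{exact}}$ and $C_{\mathrm{asymp}}$ have a common value $C$, given by
\begin{align}
\frac1C=\min\bigl\{\,1+\eta+s(1-\tau)\ \bigm|\ (\tau,\eta)\in\cG,\ s(1-\tau)\le\beta\,\bigr\}, \label{eq:main}
\end{align}
where $\min\emptyset=\infty$.
Moreover, $C>0$ if and only if
\begin{align}
\lambda T(\rho)+(n-1)\mu+\beta/s\ge1. \label{eq:positive}
\end{align}
\end{theo}

\begin{proof}
Call a pair $(\tau,\eta)$ \emph{feasible} if it satisfies the constraints in \eqref{eq:main}.
The minimum is attained whenever a feasible pair exists, because $\cG$ is closed.
Section~\ref{sec:achieve} shows that $1/C_{\mathrm{exact}}$ is at most this minimum, and Section~\ref{sec:converse} shows that $1/C_{\mathrm{asymp}}$ is at least this minimum.
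This gives \eqref{eq:main}.

By additivity and monotonicity of $T$, every point of $\cG$ has $\tau\le\min\{1,\lambda T(\rho)+(n-1)\mu\}$.
By \eqref{eq:points}, some point attains this bound.
Hence a feasible pair exists exactly when \eqref{eq:positive} holds.
\end{proof}

For $\mu=\beta=0$, condition \eqref{eq:positive} says that each copy of $\rho$ supports exactly $T(\rho)$ bits of symmetric retrieval.
This parallels the role of mutual information in the quantum one-time pad \cite{SW06}.
For pure states, Section~\ref{sec:explicit} evaluates \eqref{eq:main} completely.

\begin{theo}\label{th:pure}
Let $\rho$ be pure, and put
\[
u\coloneqq\Bigl(1-\lambda\sum_{t=1}^nH(\rho_t)\Bigr)^+,\qquad h\coloneqq\frac{(u-\beta/s)^+}{n-1}.
\]
If $\mu<h$, then $C=0$. If $\mu\ge h$, then
\begin{align}
C=\frac1{1+su+n^{1-f}h}. \label{eq:pure}
\end{align}
In particular, $C=1$ if and only if $\lambda\sum_tH(\rho_t)\ge1$.
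\end{theo}

A maximally entangled qubit pair held by two of the servers, with $\lambda=1/2$, recovers the value $1$ of \cite{SH}.
The choice $\lambda=0$ recovers the formulas of \cite{SJ,SJ2,GZT}, now with quantum answers allowed.

\section{Construction of Protocol}\label{sec:achieve}

We first build a symmetric protocol from copies of any state $\sigma$ on $\cH_1\otimes\cdots\otimes\cH_n$ with $T(\sigma)>0$.
Per copy, it retrieves almost $T(\sigma)$ bits and downloads about $T(\sigma)+H(\sigma)$ qubits.
We then combine it with the classical protocol of \cite{SJ}.

\subsection{Preliminaries}

Let $d_t\coloneqq\dim\cH_t$.
Let $\mathsf{U}_t$ be the representation of the symmetric group $\mathfrak{S}_r$ that permutes the factors of $\cH_t^{\otimes r}$.
For $x=(x(1),\ldots,x(n))$ in $\cX\coloneqq\mathfrak{S}_r^{\,n}$, define
\[
\mathsf{U}(x)\coloneqq\bigotimes_{t=1}^n\mathsf{U}_t(x(t)),\qquad
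\sigma[x]\coloneqq\mathsf{U}(x)\,\sigma^{\otimes r}\,\mathsf{U}(x)^\dagger .
\]
Every $\sigma[x]$ has entropy $rH(\sigma)$ and marginals $\sigma_t^{\otimes r}$.
A permutation applied by all parties only reorders identical copies of $\sigma$. Therefore
\begin{align}
\sigma[(x(1)g,\ldots,x(n)g)]=\sigma[x]\qquad\text{for all }g\in\mathfrak{S}_r. \label{eq:inv}
\end{align}
Let $\bar\sigma$ be the uniform average of the states $\sigma[x]$.
The Holevo information of the map $x\mapsto\sigma[x]$ with uniform input is $\chi_r\coloneqq H(\bar\sigma)-rH(\sigma)$.

\begin{lemm}\label{le:holevo}
$\chi_r\ge rT(\sigma)-\sum_t d_t^2\log(r+1)$.
\end{lemm}

\begin{proof}
The marginals of $\bar\sigma$ are $\sigma_t^{\otimes r}$, so $\chi_r=rT(\sigma)-T(\bar\sigma)$.
It remains to bound $T(\bar\sigma)$.
We have $\bar\sigma=(\Theta_1\otimes\cdots\otimes\Theta_n)(\sigma^{\otimes r})$, where $\Theta_t$ applies a uniformly random permutation to $\cH_t^{\otimes r}$.

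Decompose $\cH_t^{\otimes r}=\bigoplus_\nu\cM_{t,\nu}\otimes\mathcal{V}_\nu$, where the $\mathcal{V}_\nu$ are inequivalent irreducible representations of $\mathfrak{S}_r$ and the $\cM_{t,\nu}$ are multiplicity spaces.
By Schur's lemma, $\Theta_t$ measures $\nu$, discards $\mathcal{V}_\nu$, and then prepares $\mathcal{V}_\nu$ in the completely mixed state.
Hence $\Theta_t$ is a channel into $\cM_t\coloneqq\bigoplus_\nu\cM_{t,\nu}$ followed by a channel out of $\cM_t$.
So $\bar\sigma$ arises by local channels from a state on $\bigotimes_t\cM_t$, and $T(\bar\sigma)\le\sum_t\log\dim\cM_t$.

Finally, $\dim\cM_t\le\sum_\nu(\dim\cM_{t,\nu})^2$.
This sum is the dimension of the space of matrices commuting with $\mathsf{U}_t$.
It equals the number of orbits of $\mathfrak{S}_r$ on $(\{1,\ldots,d_t\}^2)^r$, which is at most $(r+1)^{d_t^2}$.
\end{proof}

We use two standard coding results.
The first is the Holevo--Schumacher--Westmoreland theorem \cite{Holevo,SW97}.
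For $0<R<\chi_r$, it gives codes in $\cX^J$ with at least $2^{JR}$ codewords whose maximal decoding error, over $J$ uses of $x\mapsto\sigma[x]$, tends to $0$ as $J\to\infty$.
The second is the existence of typical projectors $\Pi_t$ on $\cH_t^{\otimes rJ}$ with
\begin{align}
\log\operatorname{rank}\Pi_t\le rJH(\sigma_t)+o(J),\qquad \Tr\Pi_t\sigma_t^{\otimes rJ}\to1. \label{eq:typ}
\end{align}

\subsection{Symmetric QPIR protocol from an arbitrary state}\label{sec:sym}

Fix $\delta\in(0,1)$.
By Lemma~\ref{le:holevo}, we can fix $r$ so that $R\coloneqq(1-\delta)rT(\sigma)<\chi_r$.
For files of $L$ bits, let $J\coloneqq\lceil L/R\rceil$, and take a code as above that maps $v\in\{0,1\}^L$ to $(c_1(v),\ldots,c_J(v))\in\cX^J$.
The servers hold $J$ blocks, each in the state $\sigma^{\otimes r}$.

\subsubsection{Protocol}
The file $W_K$ is retrieved in four steps.
\begin{enumerate}[Step 1.]
\item The user draws a function $g:\cX^f\to\mathfrak{S}_r$ uniformly at random.
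The query to server $t$ is the table of the function $Q_t:\cX^f\to\mathfrak{S}_r$ defined by
\[
Q_t(x_1,\ldots,x_f)\coloneqq x_K(t)\,g(x_1,\ldots,x_f).
\]
\item For $i=1,\ldots,J$, server $t$ applies the permutation $Q_t(c_i(W_1),\ldots,c_i(W_f))$ to its share of block $i$.
\item Server $t$ measures $\{\Pi_t,\mathsf{I}-\Pi_t\}$.
On the second outcome, it replaces its system by a fixed state in the range of $\Pi_t$.
It then sends the system, whose Hilbert space $\cA_t$ is the range of $\Pi_t$.
\item The user applies the decoding measurement of the code.
\end{enumerate}

\subsubsection{Security}
In block $i$, all servers evaluate their queries at the same point, so their permutations contain the same value of $g$.
By \eqref{eq:inv}, the state after Step~2 is exactly
\begin{align}
\sigma[c_1(W_K)]\otimes\cdots\otimes\sigma[c_J(W_K)]. \label{eq:state}
\end{align}
This state depends only on $W_K$, and Step~3 is a fixed channel.
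Hence $\Sserv=0$.

The marginals of \eqref{eq:state} are $\sigma_t^{\otimes rJ}$.
By \eqref{eq:typ} and the union bound, all servers obtain the first outcome in Step~3 with probability $1-o(1)$.
By the gentle measurement lemma, Step~3 changes the state by $o(1)$ in trace norm, uniformly in $W_K$.
Since \eqref{eq:state} is the codeword state of $W_K$, we get $\Perr\to0$.

For each value of $K$, the query $Q_t$ is the pointwise product of a fixed function and a uniformly random one.
It is therefore uniform, and $\Suser=0$.

\subsubsection{Upload cost, download cost, and number of copies}
The same queries serve all blocks.
Hence $U=n(r!)^{nf}\log r!$, which is large but independent of $L$.
The number of copies of $\sigma$ and the download cost satisfy
\begin{align}
rJ=\frac{L}{(1-\delta)T(\sigma)}+O(1),\qquad
D\le rJ\bigl(T(\sigma)+H(\sigma)\bigr)+o(L). \label{eq:costs}
\end{align}

\subsection{Capacity-achieving protocol}

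The protocol of \cite{SJ} retrieves a file of $n^f$ bits by downloading $(1+s)n^f$ bits.
It has zero error and perfect user secrecy, and uses no shared resource.
By reusing its queries, it handles any length $L_2$ divisible by $n^f$ with bounded upload.
Its answers have $(1+s)L_2$ bits and determine $W_K$, so its leakage is at most
\[
I(W_{K^c};\cA|W_K,K,Q)=I(W;\cA|K,Q)-L_2\le sL_2 .
\]

Let $(\tau,\eta)$ be feasible.
If $\tau=0$, this classical protocol already has $D/L\le1+\eta+s(1-\tau)$ and $\Sserv\le\beta L$.
Suppose $\tau>0$ and fix $\delta\in(0,1)$.
By \eqref{eq:G}, there are $z>0$ and $\sigma\in\cL(N_0,N_0')$ with
\[
N_0\le(\lambda+\delta)z,\quad N_0'\le(\mu+\delta)z,\quad T(\sigma)\ge(1-\delta)\tau z,\quad H(\sigma)\le(\eta+\delta)z .
\]
Split each file into parts of $L_1$ and $L_2$ bits, where $L_2$ is the largest multiple of $n^f$ not exceeding $(1-\tau)L$.
Then $L_1=\tau L+O(1)$.
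The user retrieves the first part by the protocol of Section~\ref{sec:sym}, for which the servers prepare the copies of $\sigma$ locally.
The user retrieves the second part by the classical protocol, with independent query randomness.

The combined protocol has $\Perr\to0$, $\Suser=0$, $\Sserv\le sL_2\le\beta L$, and $U=O(1)$.
By \eqref{eq:costs}, it uses at most $L/((1-\delta)^2z)+O(1)$ copies of $\sigma$.
Hence, up to terms that vanish as $L\to\infty$,
\[
\frac NL\le\frac{\lambda+\delta}{(1-\delta)^2},\qquad
\frac{N'}L\le\frac{\mu+\delta}{(1-\delta)^2},\qquad
\frac DL\le\frac{\tau}{1-\delta}+\frac{\eta+\delta}{(1-\delta)^2}+(1+s)(1-\tau).
\]
For each $\delta$, choose $L\ge1/\delta$ so large that these vanishing terms, $\Perr$, and $U/D$ are all below $\delta$.
Letting $\delta\to0$ gives $1/C_{\mathrm{exact}}\le1+\eta+s(1-\tau)$.

\section{Converse}\label{sec:converse}

For a protocol, let $\bar T\coloneqq\EE\,T(\rho_{W,Q})$ and $\bar H\coloneqq\EE\,H(\rho_{W,Q})$, with expectations over $(W,Q)$.
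The following bound holds for any initial state.

\begin{prop}\label{pr:oneshot}
Let $\varepsilon\coloneqq\Perr$, $\zeta\coloneqq\sqrt{2f\Suser}$, and $\Delta\coloneqq(\varepsilon+nf\zeta)L+1$. Then
\begin{align}
D&\ge L+\bar H+s(L-\bar T-\Delta)^+-\Delta, \label{eq:convD}\\
\Sserv&\ge s(L-\bar T-\Delta)^+-\Delta. \label{eq:convS}
\end{align}
\end{prop}

\begin{proof}
A subscript $q$ indicates the joint state of $W$ and $\cA$ when the queries are $q$.
For $S\subset\{1,\ldots,f\}$, write $W_S\coloneqq(W_k)_{k\in S}$ and put
\[
a(S,q)\coloneqq I(W;\cA|W_S)_q,\qquad
a_t(S,q_t)\coloneqq I(W;\cA_t|W_S)_q,\qquad
T_q\coloneqq\sum_tH(\cA_t|W)_q-H(\cA|W)_q .
\]
The second quantity depends on $q$ only through $q_t$, since the channels of the other servers preserve the trace.
It lies in $[0,fL]$.
Also, $\EE\,T_Q=\bar T$.
Data processing and the inequality $\sum_tH(\cA_t|W_S)_q\ge H(\cA|W_S)_q$ give
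\begin{align}
n\,a(S,q)\ \ge\ \sum_t a_t(S,q_t)\ \ge\ a(S,q)-T_q. \label{eq:key}
\end{align}

Let $\EE_k$ be the expectation over $Q$ given $K=k$, and let $\varepsilon_k$ be the error probability given $K=k$.
The law of $Q_t$ given $K=k$ has relative entropy at most $f\Suser$ with respect to the unconditional law.
By Pinsker's inequality, any two of these conditional laws are within total variation distance $\zeta$. Hence
\begin{align}
|\EE_k\,a_t(S,Q_t)-\EE_{k'}\,a_t(S,Q_t)|\le\zeta fL. \label{eq:switch}
\end{align}
For $k\notin S$, independence of the files and Fano's inequality give
\begin{align}
\EE_k\,I(W_k;\cA|W_S)_Q\ge\EE_k\,I(W_k;\cA)_Q\ge(1-\varepsilon_k)L-1. \label{eq:fano}
\end{align}

Read file indices modulo $f$, and let $S(k,i)\coloneqq\{k,k-1,\ldots,k-i+1\}$.
For $1\le i<f$, we have $k+1\notin S(k,i)$ and $S(k,i)\cup\{k+1\}=S(k+1,i+1)$.
Applying \eqref{eq:key} and \eqref{eq:switch}, and then the chain rule with \eqref{eq:fano}, we obtain
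\begin{align*}
n\,\EE_k\,a(S(k,i),Q)
&\ge\sum_t\EE_{k+1}\,a_t(S(k,i),Q_t)-nf\zeta L\\
&\ge\EE_{k+1}\bigl[a(S(k,i),Q)-T_Q\bigr]-nf\zeta L\\
&\ge\EE_{k+1}\bigl[a(S(k+1,i+1),Q)-T_Q\bigr]+(1-\varepsilon_{k+1})L-1-nf\zeta L .
\end{align*}
Let $b_i\coloneqq f^{-1}\sum_k\EE_k\,a(S(k,i),Q)$.
Averaging over $k$ gives $nb_i\ge b_{i+1}+L-\bar T-\Delta$.
Since $b_f=0$ and $b_1\ge0$, iteration yields
\[
I(W_{K^c};\cA|W_K,K,Q)=b_1\ge s(L-\bar T-\Delta)^+ .
\]

By \eqref{eq:fano}, $I(W_K;\cA|K,Q)\ge L-\Delta$, and so $I(W;\cA|K,Q)\ge L-\Delta+b_1$.
The two claims now follow from
\begin{align*}
D&\ge H(\cA|K,Q)=I(W;\cA|K,Q)+\bar H,\\
\Sserv&=I(W;\cA|K,Q)-I(W_K;\cA|W_{K^c},K,Q)\ge I(W;\cA|K,Q)-L. \qedhere
\end{align*}
\end{proof}

Take a sequence of protocols satisfying \eqref{eq:asymp} with $\liminf L/D>0$.
Then $\Delta/L\to0$, and $\bar H/L\le D/L$ is bounded.
Pass to a subsequence on which $\min\{1,\bar T/L\}\to\tau$ and $\bar H/L\to\eta$.

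We claim that $(\tau,\eta)\in\cG$.
For each protocol, let $p$ be the law of $(W,Q)$, and for a positive integer $r$ consider
\[
\sigma\coloneqq\bigotimes_{w,q}\rho_{w,q}^{\otimes\lfloor rp(w,q)\rfloor}.
\]
Each $\rho_{w,q}$ lies in $\cL(N,N')$ and there are at most $r$ factors, so $\sigma\in\cL(rN,rN')$.
By additivity, $H(\sigma)\le r\bar H$, and $T(\sigma)\ge r(\bar T-1)$ when $r$ is large.
These states, with $z=rL$, satisfy \eqref{eq:G}, which proves the claim.

Now \eqref{eq:convS} gives $s(1-\tau)\le\beta$, so the pair is feasible.
By \eqref{eq:convD}, $\liminf L/D\le1/(1+\eta+s(1-\tau))$.
This completes the proof of Theorem~\ref{th:main}.

\section{Capacity in Closed Form}\label{sec:explicit}

\subsection{Pure states}

Say that a state is $t$-PPT if its partial transpose on the system of server $t$ is positive semidefinite.
Define
\[
E(\rho)\coloneqq\sum_{t=1}^n\ \inf_{\omega:\ t\text{-PPT}}D(\rho\|\omega).
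\]
The next lemma uses the argument of \cite{PVP}.

\begin{lemm}\label{le:ppt}
Every $(\tau,\eta)\in\cG$ satisfies $\tau\le\lambda E(\rho)+(n-1)\eta$.
\end{lemm}

\begin{proof}
Let $\sigma=\Lambda(\rho^{\otimes N}\otimes\kappa^{\otimes N'})$, where $\Lambda$ is a product of local channels.
If $\omega$ is $t$-PPT, then so is $\omega'\coloneqq\Lambda(\omega^{\otimes N}\otimes\kappa^{\otimes N'})$.
Every $t$-PPT state satisfies the reduction criterion $\omega'\le\omega'_t\otimes\mathsf{I}$ \cite{HH}.
Data processing and operator monotonicity of the logarithm give
\[
ND(\rho\|\omega)\ge D(\sigma\|\omega')\ge-H(\sigma)-\Tr\sigma_t\log\omega'_t\ge H(\sigma_t)-H(\sigma).
\]
Optimizing $\omega$ and summing over $t$, we get $T(\sigma)\le NE(\rho)+(n-1)H(\sigma)$.
The lemma follows from \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pure}]
For pure $\rho$ we have $T(\rho)=\sum_tH(\rho_t)$, so \eqref{eq:positive} is equivalent to $\mu\ge h$.
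Assume that it holds.
Dephasing $\rho$ in a Schmidt basis for the cut between server $t$ and the rest gives a $t$-PPT state $\omega$ with $D(\rho\|\omega)=H(\rho_t)$.
Thus $E(\rho)\le\sum_tH(\rho_t)$.

By Lemma~\ref{le:ppt} and $\tau\le1$, every feasible pair satisfies
\[
\beta/s\ \ge\ 1-\tau\ \ge\ u-(n-1)\eta .
\]
This forces $\eta\ge h$.
Since $1-(n-1)s=n^{1-f}$ by \eqref{eq:s}, it also gives
\[
1+\eta+s(1-\tau)\ge1+su+n^{1-f}\eta\ge1+su+n^{1-f}h .
\]
Taking $a=\lambda$ and $b=h$ in \eqref{eq:points} gives the feasible pair $(1-u+(n-1)h,\,h)$, which attains equality.
\end{proof}

\subsection{Two classes of mixed states}

\begin{coro}\label{co:mixed}
Let $\mu=\infty$.
\begin{enumerate}[(i)]
\item If $\rho$ is $t$-PPT for every $t$, in particular if $\rho$ is fully separable, then $C$ is the classical capacity.
That is, \eqref{eq:pure} holds with $u=1$ and $h=(1-\beta/s)^+/(n-1)$.
\item Let $\rho=\sum_{i,j}c_{ij}(|i\rangle\langle j|)^{\otimes n}$, as for a GHZ state with phase noise.
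If $\beta=0$ and $\lambda T(\rho)\le1$, then
\[
C=\frac{1-1/n}{1-\lambda\bigl(H(\rho_1)-H(\rho)\bigr)} .
\]
\end{enumerate}
\end{coro}

\begin{proof}
In case (i), $E(\rho)=0$.
The last paragraph of the preceding proof then applies with $u=1$ and $a=0$.

In case (ii), the separable state $\omega=\sum_ic_{ii}(|i\rangle\langle i|)^{\otimes n}$ shows that $E(\rho)\le n(H(\rho_1)-H(\rho))$.
Feasible pairs have $\tau=1$, so Lemma~\ref{le:ppt} gives $(n-1)\eta\ge1-n\lambda(H(\rho_1)-H(\rho))$.
Since $T(\rho)=nH(\rho_1)-H(\rho)$, the point \eqref{eq:points} with $a=\lambda$ and $b=(1-\lambda T(\rho))/(n-1)$ attains equality.
Substituting into $1/C=1+\eta$ gives the claim.
\end{proof}

\subsection{Strong converse for pure states with perfect secrecy}

For $\beta=0$, the value in \eqref{eq:pure} is $(n-1)/(n-1+u)$.
Under perfect secrecy, allowing a constant error does not give a higher rate.

\begin{prop}
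Let $\rho$ be pure.
Every sequence of protocols with $L\to\infty$, $\Sserv=\Suser=0$, $\limsup N/L\le\lambda$, and $\limsup\Perr<1$ satisfies $\liminf D/L\ge1+u/(n-1)$, for any amount of shared randomness.
\end{prop}

\begin{proof}
By adding $o(L)$ unused copies, we may assume $N\to\infty$.
Fix $t$ and a pair $(k,q)$ of positive probability.
Let $\xi^v$ be the received state given $Q=q$ and $W_k=v$.

The marginal $\xi^v_t$ does not depend on $v$.
To see this, choose $k'\ne k$.
Since $\Suser=0$, some pair $(k',q')$ of positive probability has $q'_t=q_t$.
Since $\Sserv=0$, the answers to $q'$ are independent of $W_k$.
The marginal on $\cA_t$ is the same for $q$ and $q'$, so $\xi^v_t$ is a fixed state $\xi_t$.

Let $\Pi$ be a typical spectral projector of $\rho_t^{\otimes N}$, of rank $d\le2^{NH(\rho_t)+o(N)}$.
Let $\tilde\xi^v$ be the operator obtained in place of $\xi^v$ when $\rho^{\otimes N}$ is replaced by $(\Pi\otimes\mathsf{I})\rho^{\otimes N}(\Pi\otimes\mathsf{I})$.
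Then $\|\tilde\xi^v-\xi^v\|_1=o(1)$ uniformly in $k,q,v$.
Also $\tilde\xi^v_t\le\xi_t$, because $\Pi\rho_t^{\otimes N}\Pi\le\rho_t^{\otimes N}$.

Expanding the local channels in Kraus operators writes $\tilde\xi^v$ as a sum of terms $\phi=|\phi\rangle\langle\phi|$ of Schmidt rank at most $d$ between server $t$ and the rest.
Each term satisfies $\phi\le d\,\phi_t\otimes\mathsf{I}$, because $\langle\phi|\phi_t^{-1}\otimes\mathsf{I}|\phi\rangle$, with the inverse taken on the support, equals the Schmidt rank.
Hence $\tilde\xi^v\le d\,\xi_t\otimes\mathsf{I}$.
For any decoding measurement $\{\mathsf{Y}_v\}$,
\[
\frac1m\sum_v\Tr\mathsf{Y}_v\xi^v\le\frac{d}{m}\cdot\frac{\dim\cA}{\dim\cA_t}+o(1).
\]
Averaging over $(k,q)$ and using $\limsup\Perr<1$, we get $L\le D-\log\dim\cA_t+NH(\rho_t)+o(L)$.
The sum over $t$ is $nL\le(n-1)D+N\sum_tH(\rho_t)+o(L)$.
The trivial bound $\xi^v\le\mathsf{I}$ similarly gives $L\le D+O(1)$.
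These two inequalities prove the claim.
\end{proof}

\section{Shared States with Capacity One}\label{sec:one}

We now ask for which mixed states the value $1$ of \cite{SH} is still attained.
By Theorem~\ref{th:main},
\begin{align}
C=1\iff(1,0)\in\cG. \label{eq:iff}
\end{align}
This condition allows arbitrary local operations on many copies. We reduce it to the structure of one copy.

\subsection{Koashi--Imoto decomposition and the criterion}

Fix $t$.
Let $\cB$ and $\cC$ be the supports of the marginals of $\rho$ on server $t$ and on the remaining servers.
Let $|\varphi\rangle\in\cB\otimes\cC\otimes\cR$ purify $\rho$.

\begin{prop}[{\cite{KI,HJPW}; see \cite[Theorem~1]{KW}}]\label{pr:KI}
There is an essentially unique decomposition $\cB=\bigoplus_x\cJ_x\otimes\cP_x$ with the following properties.
\begin{enumerate}[(i)]
\item $\varphi_{\cB\cR}=\bigoplus_xp_x\,\omega_x\otimes\nu_x$, for a probability distribution $p$, states $\omega_x$ on $\cJ_x$, and states $\nu_x$ on $\cP_x\otimes\cR$.
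\item If a channel on $\cB$ leaves $\varphi_{\cB\cR}$ unchanged, then each of its Stinespring isometries $\cB\to\cB\otimes\cF$ has the form $\bigoplus_x\mathsf{V}_x\otimes\mathsf{I}_{\cP_x}$, with isometries $\mathsf{V}_x:\cJ_x\to\cJ_x\otimes\cF$.
\end{enumerate}
\end{prop}

By uniqueness of purifications, $\cC=\bigoplus_x\cJ'_x\otimes\cP'_x$ and
\begin{align}
|\varphi\rangle=\sum_x\sqrt{p_x}\,|\omega_x\rangle_{\cJ_x\cJ'_x}\otimes|\nu_x\rangle_{\cP_x\cP'_x\cR}, \label{eq:KI}
\end{align}
where $|\omega_x\rangle$ and $|\nu_x\rangle$ purify $\omega_x$ and $\nu_x$.
Both sides of the cut can read the label $x$, after which they hold the pure state $|\omega_x\rangle$.
The quasi-pure states discussed in \cite{VWW} have a structure of this kind.
Define
\[
\KI_t(\rho)\coloneqq\sum_xp_xH(\omega_x).
\]

\begin{theo}\label{th:one}
Let $n,f\ge2$, $\lambda\in[0,\infty)$, and $\mu,\beta\in[0,\infty]$.
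\begin{enumerate}[(i)]
\item For $n=2$, we have $C=1$ if and only if $2\lambda\KI_1(\rho)\ge1$.
\item For every $n$, if $C=1$ then $\lambda\sum_t\KI_t(\rho)\ge1$.
\item For every $n$, if $\rho$ has full rank then $C<1$.
\end{enumerate}
\end{theo}

The necessity statements rest on the following bound, which is proved in Section~\ref{sec:bound}.
Here $\cA_{t^c}$ denotes the systems of all servers other than $t$.

\begin{prop}\label{pr:GK}
For every $t$ and $\delta>0$ there is a constant $c$, depending only on $\rho$, $t$, and $\delta$, such that for all $N,N'$ and all $\sigma\in\cL(N,N')$,
\begin{align}
I(\cA_t;\cA_{t^c})_\sigma\le N\bigl(2\KI_t(\rho)+\delta\bigr)+cH(\sigma). \label{eq:GK}
\end{align}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:one}]
Suppose $C=1$, and take states that satisfy \eqref{eq:G} for the pair $(1,0)$.
If $n=2$, then $T(\sigma)=I(\cA_1;\cA_2)_\sigma$.
So \eqref{eq:GK} gives $1\le\lambda(2\KI_1(\rho)+\delta)$ for every $\delta>0$, which proves necessity in (i).
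For general $n$, the Araki--Lieb inequality gives $I(\cA_t;\cA_{t^c})_\sigma\ge2H(\sigma_t)-2H(\sigma)$. Therefore
\[
T(\sigma)\le\sum_tH(\sigma_t)\le\frac12\sum_tI(\cA_t;\cA_{t^c})_\sigma+nH(\sigma),
\]
and \eqref{eq:GK} proves (ii) in the same way.

For sufficiency in (i), fix $\delta\in(0,1)$ and let both servers measure the label $x$ on each of $N=\lfloor\lambda j\rfloor$ copies.
By \eqref{eq:KI}, their outcomes agree.
For each $x$, they keep $\cJ_x$ and $\cJ'_x$ from the first $\lfloor(1-\delta)p_xN\rfloor$ copies with outcome $x$, padding with fixed states if there are too few.
They discard everything else.
By the law of large numbers, the output $\sigma$ is within $o(1)$, in trace norm, of the corresponding product of the pure states $|\omega_x\rangle$.
Its dimension is $2^{O(N)}$, so continuity of entropy gives $H(\sigma)=o(N)$ and $T(\sigma)=2(1-\delta)N\KI_1(\rho)+o(N)$.
If $2\lambda\KI_1(\rho)\ge1$, taking $z_j=j$ shows that $(1-\delta,0)\in\cG$.
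Since $\cG$ is closed, \eqref{eq:iff} gives $C=1$.

For (iii), compress $\rho$ to the block $x$ on both sides of the cut.
By \eqref{eq:KI}, the result has $|\omega_x\rangle\langle\omega_x|$ as a tensor factor.
A compression of a positive definite operator is positive definite, so $\dim\cJ_x=1$.
Hence $\KI_t(\rho)=0$ for all $t$, and (ii) applies.
\end{proof}

\subsection{Bound on the correlation of low-entropy outputs}\label{sec:bound}

Let $X$ be the outcome of measuring the label $x$ on $\cC$.
In the expressions below, a term containing $X$ is evaluated after this measurement, and a term containing $\cC$ is evaluated before it.
We need a single-copy inequality, which is proved in the Appendix.

\begin{lemm}\label{le:single}
For every $\delta>0$ there is $c_0>0$ with the following property.
If any isometry $\cB\to\cZ\otimes\cY$ is applied to $|\varphi\rangle$, and $\cZ'$ is the output of any channel on $\cZ$, then
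\begin{align}
H(X|\cY)+I(\cZ';\cC)-I(\cZ';X)\le2\KI_t(\rho)+\delta+c_0\,I(\cZ;\cR|\cY). \label{eq:single}
\end{align}
\end{lemm}

\begin{proof}[Proof of Proposition~\ref{pr:GK}]
We prove \eqref{eq:GK} with $c=2+2c_0$.
The function
\[
I(\cA_t;\cA_{t^c})-cH(\sigma)=-H(\cA_t|\cA_{t^c})-H(\cA_{t^c}|\cA_t)-(c-1)H(\sigma)
\]
is convex in $\sigma$, and every state of $\cL(N,N')$ is a mixture of states of $\cL(N,0)$.
So we may assume $N'=0$.

Start from $|\varphi\rangle^{\otimes N}$ and dilate the channel of server $t$ to an isometry $\cB^N\to\cA_t\otimes\cE$.
The system $\cA_{t^c}$ is produced from $\cC^N$. Hence
\begin{align}
I(\cA_t;\cE\cR^N)\le I(\cA_t\cA_{t^c};\cE\cR^N)\le2H(\sigma). \label{eq:dec}
\end{align}
Index the copies by $i=1,\ldots,N$, and set
\[
\cY_i\coloneqq\cE\,\cR_{<i},\qquad
\cZ_i\coloneqq\cA_t\,\cC_{\ne i}\,\cR_{>i},\qquad
\cZ'_i\coloneqq\cA_t\,\cC_{<i}\,X_{>i}.
\]
Appending the other $N-1$ copies of $|\varphi\rangle$ and applying the dilation is an isometry from the $i$-th copy of $\cB$ to $\cZ_i\otimes\cY_i$.
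Also, $\cZ'_i$ is the output of a channel on $\cZ_i$.
Thus Lemma~\ref{le:single} applies to each $i$.
We estimate the sums of its terms.

First, invariance under isometries and independence of the copies give
\begin{align}
\sum_iI(\cZ_i;\cR_i|\cY_i)
&=\sum_i\bigl[I(\cB;\cR)_\varphi-I(\cE;\cR_i|\cR_{<i})\bigr]\nonumber\\
&=I(\cA_t\cE;\cR^N)-I(\cE;\cR^N)=I(\cA_t;\cR^N|\cE)\le2H(\sigma), \label{eq:s1}
\end{align}
where the last step uses \eqref{eq:dec}.
Second, replace $\cC_i$ by $X_i$ one copy at a time.
Each copy is independent of the others, so the chain rule gives
\begin{align}
I(\cA_t;\cC^N)-I(\cA_t;X^N)
&=\sum_i\bigl[I(\cA_t;\cC_{\le i}X_{>i})-I(\cA_t;\cC_{<i}X_{\ge i})\bigr]\nonumber\\
&=\sum_i\bigl[I(\cZ'_i;\cC_i)-I(\cZ'_i;X_i)\bigr]. \label{eq:s2}
\end{align}
Third, since $X^N$ is classical, \eqref{eq:dec} and strong subadditivity give
\begin{align}
I(\cA_t;X^N)\le I(\cA_t;\cE\cR^N)+H(X^N|\cE\cR^N)\le2H(\sigma)+\sum_iH(X_i|\cY_i). \label{eq:s3}
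\end{align}
Add \eqref{eq:s2} and \eqref{eq:s3}, and apply \eqref{eq:single} and \eqref{eq:s1}. This yields
\[
I(\cA_t;\cA_{t^c})\le I(\cA_t;\cC^N)\le N\bigl(2\KI_t(\rho)+\delta\bigr)+(2+2c_0)H(\sigma). \qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have characterized the vanishing-error capacity of one-round QPIR when replicated, non-colluding servers hold copies of a prescribed state.
The total correlation that the servers can prepare determines how much of the file is retrieved without leakage.
The entropy that comes with this correlation is paid as extra download, and the rest of the file is retrieved classically.
For pure states this gives a closed formula, and for two servers it gives a single-letter criterion for capacity $1$.

Some questions remain open.
We do not know a single-letter description of $\cG$ for general mixed states, or a single-letter necessary and sufficient condition for capacity $1$ for mixed states with $n\ge3$.
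Our protocol has a vanishing error, whereas that of \cite{SH} has none, and the zero-error capacity for a general state is not determined here.
Finally, two servers that compare our queries learn the request, so colluding servers with a prescribed state need a different construction.

\appendices
\section{Proof of Lemma~\ref{le:single}}

We use two published results.
The Fawzi--Renner theorem \cite{FR} states that for every state $\xi$ on $\cZ\otimes\cY\otimes\cR$ there is a channel $\cY\to\cZ\otimes\cY$ that maps $\xi_{\cY\cR}$ to a state $\xi'$ with $\|\sqrt{\xi}\sqrt{\xi'}\|_1\ge2^{-I(\cZ;\cR|\cY)/2}$.
The Alicki--Fannes inequality \cite{AF} states that $H(\cC|\cZ')$ is uniformly continuous in trace norm, with a modulus that depends only on $\dim\cC$.

Suppose that the lemma fails for some $\delta>0$.
Then for each positive integer $j$, some isometry $\mathsf{V}^{(j)}:\cB\to\cZ\otimes\cY$ and some channel $\cZ\to\cZ'$ violate \eqref{eq:single} with $c_0=j$.
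The systems $\cZ,\cY,\cZ'$ may depend on $j$.
Let $\Gamma_j$ be the left-hand side of \eqref{eq:single} for this choice.
Since $\Gamma_j\le3\log\dim\cC$, we have
\begin{align}
I(\cZ;\cR|\cY)\to0,\qquad \Gamma_j>2\KI_t(\rho)+\delta. \label{eq:contra}
\end{align}

Compose the Fawzi--Renner channel with a channel that inverts $\mathsf{V}^{(j)}$ on its range.
This gives a recovery channel $\Lambda_j:\cY\to\cB$.
Let $\Omega_j$ be the channel on $\cB$ that applies $\mathsf{V}^{(j)}$, discards $\cZ$, and applies $\Lambda_j$.
By \eqref{eq:contra}, $(\Omega_j\otimes\mathrm{id})(\varphi_{\cB\cR})\to\varphi_{\cB\cR}$.

Choose Stinespring isometries $\mathsf{S}_j:\cB\to\cB\otimes\cF$ of the channels $\Omega_j$, with one fixed space $\cF$ of dimension $(\dim\cB)^2$.
By compactness, after passing to a subsequence they converge to an isometry $\mathsf{S}$.
The channel of $\mathsf{S}$ leaves $\varphi_{\cB\cR}$ unchanged.
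Proposition~\ref{pr:KI} and \eqref{eq:KI} therefore give
\begin{align}
\mathsf{S}|\varphi\rangle=\sum_x\sqrt{p_x}\,\bigl(\mathsf{V}_x|\omega_x\rangle\bigr)\otimes|\nu_x\rangle. \label{eq:limit}
\end{align}

In the state \eqref{eq:limit}, the labels of $\cB$ and $\cC$ agree with probability $1$.
So applying $\Lambda_j$ to $\cY$ and reading the label of $\cB$ recovers $X$ with probability tending to $1$.
By Fano's inequality, $H(X|\cY)\to0$.

Because the blocks of $\cB$ are orthogonal, the marginal of \eqref{eq:limit} on $\cF\otimes\cC$ is block diagonal in $x$.
Within block $x$, it is a product of a state on $\cF\otimes\cJ'_x$ and a state on $\cP'_x$, and its marginal on $\cJ'_x$ has entropy $H(\omega_x)$.
Hence, after any channel $\cF\to\cZ'$,
\[
I(\cZ';\cC)-I(\cZ';X)=\sum_xp_x\,I(\cZ';\cJ'_x|X=x)\le2\KI_t(\rho).
\]
Channels do not increase trace distance.
By the Alicki--Fannes inequality, the same bound therefore holds up to $o(1)$ for $\mathsf{S}_j|\varphi\rangle$, uniformly over all systems $\cZ'$ and all channels $\cF\to\cZ'$.

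Finally, $\mathsf{V}^{(j)}$ followed by a dilation of $\Lambda_j$ is another dilation of $\Omega_j$, and its environment contains $\cZ$.
The environment of any dilation can be obtained from that of any other by a channel.
So the state on $\cZ'\otimes\cC$ that defines $\Gamma_j$ arises from the marginal of $\mathsf{S}_j|\varphi\rangle$ on $\cF\otimes\cC$ by a channel on $\cF$.
It follows that $\limsup_j\Gamma_j\le2\KI_t(\rho)$, which contradicts \eqref{eq:contra}. \hfill$\square$

\end{document}
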